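# Computing symmetric Boolean functions in collocated networks: beyond fooling sets and single-round strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes in a collocated network holds a block of bits, and every node must learn a symmetric Boolean function of each instance without error. Kowshik and Kumar found the worst-case number of bits per instance for threshold and delta functions. For interval functions, their bounds can differ by $\log_2 n-O(1)$ bits.

We determine the complexity of every symmetric Boolean function to within one bit, and its single-round complexity exactly. We then prove a lower bound that goes beyond fooling sets. It determines the complexity of the interval function on $[a,b]$ up to an additive $o(1)$ whenever $b-a\to\infty$ and either $b-a=o(n)$ or $|n-a-b|\to\infty$. Some condition on the width is necessary: for $n\ge4$ and $1\le a\le n-2$, interaction strictly lowers the complexity of the interval function on $[a,a+1]$.

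## I. INTRODUCTION

A sensor network is often needed only to answer a question about its data, such as whether the number of raised alarms lies in a given range. When all nodes hear one another, each can omit whatever earlier broadcasts have made irrelevant. Coding over many instances reduces the cost further.

Kowshik and Kumar [1] studied the least worst-case number of bits per instance, $C(f)$, needed to compute a symmetric Boolean function $f$ in this way. For threshold and delta functions, they showed that a strategy in which each node speaks once meets a fooling set lower bound. Let $\Pi_{[a,b]}$ be the *interval function*, which equals 1 exactly when the number of 1s lies in $[a,b]$. For $a+b\le n$ they obtained

$$
\log\left[\binom{n+1}{b+1}+\binom n{a-1}\right]\le C(\Pi_{[a,b]})\le\log\left[\binom{n+1}{b+1}+(b-a+1)\binom n{a-1}\right], \tag{1}
$$

with a mirror image for $a+b\ge n$. Logarithms are to base 2 throughout. The gap in (1) is unbounded for wide intervals centered at $n/2$. It also leaves open whether fooling sets remain tight, and whether one round remains optimal. We show that both can fail.

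Section III sets up the problem. In Section IV, we find the exact single-round complexity of every symmetric Boolean function, and show that it exceeds $C(f)$ by less than one bit. We also prove a new lower bound, which uses the fact that different transcripts occupy disjoint sets of inputs.

Section V contains our replacement for (1). For $0<a<b<n$,

$$
C(\Pi_{[a,b]})=\log\left[\binom{n+1}a+\binom{n+1}{b+1}-\binom{n-b+a}a\right]-\Delta,\qquad 0\le\Delta<1 .
$$

Moreover, $\Delta\to0$ if $b-a\to\infty$ and either $b-a=o(n)$ or $|n-a-b|\to\infty$. For centered intervals in this range, the lower bound in (1) falls short by $\log(4/3)+o(1)$ bits, and the upper bound is too large by an unbounded amount.

In Section VI, we show that $\Delta>0$ whenever $b=a+1$ and $n\ge4$. For these functions, no single-round strategy is optimal.

## II. RELATED WORK

The collision-free model of block computation is due to Giridhar and Kumar [3]. Ahlswede and Cai [4] found the complexity of the two-node AND function. The closest work to ours is [1], whose extended version [2] retains the bounds (1). We know of no later improvement. Our single-round strategy and our fooling sets are those of [1], applied to a general symmetric function. The contribution of Theorem 1 is the exact analysis of that strategy.

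Rectangles and fooling sets are standard tools [5]. Amortized communication was studied in [6], and fractional covers in [7]. Lemma 1 below is the Kraft inequality argument of [1], [4] for an arbitrary protocol tree. Pálvölgyi [8] gives a related interpretation of the logarithm of the number of leaves.

Disjointness of rectangles also underlies the partition bound of Jain and Klauck [9]. We combine it with Shearer's inequality [10] to get a bound for every block length. The argument is motivated by the limits on how much common randomness can be kept hidden from a public transcript [11].

Joint computation is known to save communication for specially constructed two-party total functions. Mackenzie and Saffidine [12] proved this for the number of bits. Brighton [13] proved it for the number of leaves, using messages that exclude one corner of a product set. Section VI uses messages of this shape too, for a symmetric function with one bit per node.

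## III. ZERO-ERROR BLOCK COMPUTATION

### A. General problem setting

There are $n\ge2$ nodes, and node $i$ holds row $i$ of an $n\times N$ Boolean *measurement matrix*. Every node must determine the value of $f$ on each column. The bits broadcast so far determine who transmits next, or that transmission has ended. Each transmitted bit is a function of those bits and the transmitter's row.

If $B_N$ is the least possible worst-case number of bits, then $C(f)=\lim_N B_N/N$. The limit exists by subadditivity. A strategy is *single-round* if each node sends at most one uninterrupted message, in an order that may depend on earlier messages. We write $C_1(f)$ for the complexity over such strategies.

A strategy is a binary tree whose leaves are its transcripts. We discard unreachable vertices and contract vertices with only one child. The matrices reaching a leaf form a *rectangle* $A_1\times\cdots\times A_n$, where $A_i$ is a set of rows. These rectangles partition the set of all matrices.

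The *weight* of a column is its number of 1s. A *run* of a symmetric function $f$ is a maximal interval $I=[a,b]$ of weights on which $f$ is constant. Its *width* is $b-a$. We write $f_0,f_1$ for the functions obtained by fixing one argument of $f$ to 0 or 1.

### B. Leaves and rectangles

Let $L_N(f)$ be the least number of leaves of a correct strategy for block length $N$.

**Lemma 1.** *We have $C(f)=\lim_N\frac1N\log L_N(f)=\inf_N\frac1N\log L_N(f)$.*

**Proof:** Since $\log L_N\le B_N$, it suffices to show that a tree with $L$ leaves for $k$ instances gives $C(f)\le\frac1k\log L$.

Run $K$ copies of the tree together, processing its internal vertices in order of depth. Let $L(v)$ be the number of leaves below $v$. Suppose $m$ copies are at $v$, and they move to children $v_1,\dots,v_m$. The transmitter at $v$ announces these moves with a codeword of length
$$\Big\lceil\sum_{j=1}^m\log\frac{L(v)}{L(v_j)}\Big\rceil .$$
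The leaf counts of the two children add up to $L(v)$, so these lengths satisfy the Kraft inequality. The logarithms telescope along the path of each copy. Hence at most $K\log L+L$ bits are sent for $Kk$ instances. Let $K\to\infty$. $\Box$

If one node announces its whole row, we get $L_N(f)\le\sum_k\binom Nk L_k(f_0)L_{N-k}(f_1)$. For $n\ge3$, Lemma 1 therefore gives the recursion of [1],

$$2^{C(f)}\le2^{C(f_0)}+2^{C(f_1)}. \tag{2}$$

**Lemma 2.** *Let $R$ be the rectangle of a leaf of a correct strategy for a symmetric $f$. For each $t$, the values of column $t$ on $R$ form a subcube whose weights lie in a single run $I_t=[a,b]$. This subcube contains at most one column of weight $a$ and at most one of weight $b$.*

**Proof:** Take $X,Y\in R$, and replace the first row of $Y$ by that of $X$. Node 1 cannot distinguish the new matrix from $X$, and node 2 cannot distinguish it from $Y$. So the function values are constant on $R$.

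Since $R$ is a product over rows, column $t$ ranges over a subcube. The weights in a subcube form an interval, which must lie in one run. A column of weight $a$ can only be the least element of the subcube, and one of weight $b$ can only be the greatest. $\Box$

We call $(I_1,\dots,I_N)$ the *run sequence* of the leaf.

## IV. COMPLEXITY OF COMPUTING SYMMETRIC BOOLEAN FUNCTIONS

### A. Single-round strategies

For a run $I=[a,b]$, let $\varphi(I)=\max\{\binom na,\binom nb\}$. Summing over the runs of $f$, define

$$
\Phi(f)=\sum_I\varphi(I),\qquad S(f)=\sum_{I=[a,b]}\left[\binom na+\binom nb-\binom{n-b+a}a\right].
$$

**Theorem 1.** *For every symmetric Boolean function $f$,*
$$\log\Phi(f)\le C(f)\le C_1(f)=\log S(f)<\log\Phi(f)+1 .$$
*If $f$ has no run with $0<a<b<n$, then $C(f)=\log S(f)$.*

The last statement includes the threshold and delta theorems of [1].

**Proof of achievability:** In the *sequential tree* for one instance, nodes $1,2,\dots$ announce their bits until $f$ is determined. We count the leaves that belong to a run $[a,b]$ of width $d$.

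A leaf reached after $s$ ones and $z$ zeros has weight range $[s,n-z]\subseteq[a,b]$. Its parent, if it has one, has a range not contained in $[a,b]$. Hence $s=a$ or $n-z=b$.

The leaves with $s=a$ correspond one-to-one to the columns of weight $a$. Those with $n-z=b$ correspond one-to-one to the columns of weight $b$. A leaf of both kinds is a string of length $n-d$ with $a$ ones. Every such string is a leaf, because the range of each proper prefix strictly contains the run.

The run therefore has $\binom na+\binom nb-\binom{n-d}a$ leaves, and the tree has $S(f)$ leaves. In particular, $S(f)=1$ for constant $f$, and otherwise

$$S(f)=S(f_0)+S(f_1). \tag{3}$$

All internal vertices at a given depth belong to the same node. So the coding in Lemma 1 is single-round, and $C_1(f)\le\log S(f)$.

**Proof of lower bounds:** Let $g_1,\dots,g_N$ be symmetric functions of $m$ nodes. We claim that a single-round tree whose leaves determine $g_t$ on column $t$, for every $t$, has at least $\prod_tS(g_t)$ leaves. We use induction on $m$. The claim is trivial if all the $g_t$ are constant.

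A nonconstant symmetric function has two different restrictions when one argument is fixed. Since the first transmitter never speaks again, its message must determine its bit in every column where $g_t$ is nonconstant. Apply the induction hypothesis to each pattern of these bits, and sum using (3). This proves the claim, and hence $C_1(f)\ge\log S(f)$.

For general strategies, choose in each run $I$ an end weight with $\varphi(I)$ columns. There are $\Phi(f)^N$ matrices made of the chosen columns. By Lemma 2, no leaf contains two of them, so $C(f)\ge\log\Phi(f)$.

Finally, the term of $S(f)$ for a run $I$ is less than $2\varphi(I)$. It equals $\varphi(I)$ when $a=0$, $a=b$ or $b=n$. $\Box$

**Note:** No fooling set has more than $\Phi(f)^N$ elements. To see this, consider the subcubes of a run $[a,b]$ that fix $a$ ones and $n-b$ zeros. A column of weight $k\in[a,b]$ lies in $\binom ka\binom{n-k}{n-b}$ of them. This count is log-concave in $k$, so it is smallest at an end of the run. Giving each subcube the reciprocal of that minimum yields a fractional cover of the run with total mass $\varphi(I)$. Products give a fractional cover of all matrices by monochromatic rectangles, with mass $\Phi(f)^N$. Each such rectangle holds at most one element of a fooling set.

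### B. A lower bound beyond fooling sets

The fooling set uses only one end of each run, since a leaf can contain columns from both ends. We now use both ends. If a leaf contains many such matrices and the run is wide, then the leaf is very large, and there is room for few leaves of that size.

For a run $I=[a,b]$ with $a<b$, let
$$h(I)=\binom na+\binom nb,\qquad v(I)=\sum_{k=a}^b\binom nk .$$

**Theorem 2.** *Let $f$ be symmetric, let $D\ge2$ be an integer, and let $\mathcal W$ be any set of runs of $f$, each of width at least $D$. Then*
$$
2^{C(f)}\ \ge\ \sum_{I\notin\mathcal W}\varphi(I)+\sum_{I\in\mathcal W}h(I)\left(\frac{h(I)}{v(I)}\right)^{1/(D-1)}. \tag{4}
$$

We use Shearer's inequality [10]: if $M=(M_t)_{t\in T}$ is a finite random vector, and each $t\in T$ lies in at least $D$ of the sets $T_1,\dots,T_n\subseteq T$, then $\sum_iH(M_{T_i})\ge D\,H(M)$.

**Proof:** For $I=[a,b]\in\mathcal W$, let $E_I$ be the set of columns of weight $a$ or $b$, and let $V_I$ be the set of columns with weight in $I$. For $I\notin\mathcal W$, let $E_I=V_I$ consist of the $\varphi(I)$ columns chosen in the proof of Theorem 1.

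Fix a correct strategy and a sequence of runs $(I_1,\dots,I_N)$. Taking products over columns, put $E=\prod_tE_{I_t}$ and $V=\prod_tV_{I_t}$. We claim that every leaf $R$ with this run sequence satisfies

$$|R\cap V|\ge|R\cap E|^D. \tag{5}$$

Assume that $R\cap E$ is nonempty, and let $X$ be uniform on it. Let $T$ be the set of indices $t$ for which column $t$ of $X$ is not constant. By Lemma 2, for $t\in T$ we have $I_t\in\mathcal W$, and column $t$ takes exactly two values, one at each end of $I_t$. Let the bit $M_t$ indicate which value occurs. Then $M$ and $X$ determine each other, so $H(M)=\log|R\cap E|$.

Let $T_i$ be the set of $t\in T$ for which the two values differ in row $i$. Their weights differ by at least $D$, so each $t\in T$ lies in at least $D$ of these sets. Let $P_i$ be the set of values taken by row $i$ of $X$. This row determines $M_{T_i}$, and therefore
$$\sum_i\log|P_i|\ge\sum_iH(M_{T_i})\ge D\log|R\cap E| .$$

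The rectangle $P_1\times\cdots\times P_n$ is contained in $R$. It is also contained in $V$: its columns outside $T$ are those of $X$, and each column $t\in T$ has weight in $I_t$. This proves (5).

Suppose $\ell$ leaves have the given run sequence. They cover $E$ and are pairwise disjoint. By Hölder's inequality and (5),
$$
|E|=\sum_R|R\cap E|\le\ell^{1-1/D}\Big(\sum_R|R\cap E|^D\Big)^{1/D}\le\ell^{1-1/D}|V|^{1/D}.
$$
Hence
$$\ell\ge\prod_{t=1}^N|E_{I_t}|\left(\frac{|E_{I_t}|}{|V_{I_t}|}\right)^{1/(D-1)}.$$
Summing over run sequences shows that $L_N(f)$ is at least the $N$th power of the right side of (4). $\Box$

## V. COMPLEXITY OF COMPUTING BOOLEAN INTERVAL FUNCTIONS

Theorem 1 is exact for $\Pi_{[a,b]}$ if $a=0$, $a=b$ or $b=n$. We now treat the other intervals.

**Theorem 3.** *Let $0<a<b<n$, $d=b-a$ and $c=|n-a-b|$. Then*
$$
C(\Pi_{[a,b]})=\log\left[\binom{n+1}a+\binom{n+1}{b+1}-\binom{n-d}a\right]-\Delta, \tag{6}
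$$
*where $0\le\Delta<1$ and*
$$\Delta\le\log\big(1+e^{-cd/n}\big). \tag{7}$$
*If $d\ge2$, then also*
$$\Delta\le\frac1{d-1}\left[\log(d+1)+\frac d2\log\frac{n+d}{n-d}\right]. \tag{8}$$
*In particular, $\Delta\to0$ if $d\to\infty$ and either $d=o(n)$ or $c\to\infty$.*

**Proof of achievability:** The runs are $[0,a-1]$, $[a,b]$ and $[b+1,n]$. Put
$$p=\binom na,\qquad q=\binom nb,\qquad G=\binom n{a-1}+\binom n{b+1}.$$
Then $S=G+p+q-\binom{n-d}a$, which is the bracket in (6) by Pascal's rule. Theorem 1 gives $0\le\Delta<1$.

**Proof of lower bound:** Complementing all measurements replaces $[a,b]$ by $[n-b,n-a]$, so we may assume $a+b\le n$. Then
$$\frac pq=\prod_{i=1}^d\frac{a+i}{n-b+i}\le\Big(1-\frac cn\Big)^d\le e^{-cd/n}.$$
Thus $\Phi=G+q$ and $S/\Phi\le1+p/q$, which proves (7).

For $a\le k\le b$, we have
$$\binom nk=q\prod_{j=k}^{b-1}\frac{j+1}{n-j}.$$
A factor exceeds 1 only if $j\ge n/2$. Since $b\le(n+d)/2$, there are at most $d/2$ such factors, each at most $(n+d)/(n-d)$. Hence
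$$\frac{v([a,b])}{h([a,b])}\le K:=(d+1)\Big(\frac{n+d}{n-d}\Big)^{d/2}.$$
Theorem 2, with $\mathcal W=\{[a,b]\}$ and $D=d$, gives
$$2^{C(\Pi_{[a,b]})}\ge G+(p+q)K^{-1/(d-1)}\ge S\,K^{-1/(d-1)},$$
which is (8).

Now let $d\to\infty$. If $d=o(n)$, then (8) tends to zero. If $c\to\infty$, use (8) when $d\le n/\sqrt c$, and use (7) otherwise. $\Box$

### A. Discussion of Theorems 2 and 3

**(a)** Let $a+b=n$, $d\to\infty$ and $d=o(n)$. Then $p=q$, $G\sim2p$, and $\binom{n-d}a\le(b/n)^dp=o(p)$. Therefore
$$C(\Pi_{[a,n-a]})=\log\binom na+2+o(1).$$
In place of the constant 2, the two sides of (1) give $\log3$ and $\log(d+3)$.

**(b)** Fooling sets are never tight when $a+b=n$, $a\ge1$ and $d\ge2$. In this case
$$\binom n{a+j}=p\prod_{i=1}^j\frac{a+d-j+i}{a+i}\le p\binom dj ,$$
with strict inequality for $0<j<d$. So $v<2^dp$, while $h=2p$. With $D=d$, the middle run contributes more than $p=\varphi([a,b])$ to (4).

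**(c)** Consider percentile functions, with $[a,b]=[\alpha n,\beta n]$ for fixed $0<\alpha<\beta<1$. If $\alpha+\beta\ne1$, then (7) is exponentially small, in agreement with [1]. If $\alpha+\beta=1$, the two sides of (1) differ by $\log n-O(1)$, so the remark in [1] that they match asymptotically does not apply to this case.

For $\alpha+\beta=1$, let $\kappa=(1-H_2(\alpha))/(1-2\alpha)$, where $H_2$ is the binary entropy function. We have $v\le2^n$, $h=2^{nH_2(\alpha)+o(n)}$ and $G/(G+h)\to\alpha$. Theorem 2 then gives
$$\Delta\le-\log\big(\alpha+(1-\alpha)2^{-\kappa}\big)+o(1).$$
For $[n/4,3n/4]$, this determines the complexity to within $0.28$ bits for large $n$.

**(d)** The one-bit bound on $C(f)-\log\Phi(f)$ is best possible. Fix $D\ge2$, let $D+1$ divide $n+1$, and let every run of $f$ have width $D$. As $n\to\infty$, the weight of a uniform column equidistributes modulo $D+1$, so $\sum_Ih(I)\sim2^{n+1}/(D+1)$. By unimodality,
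$$\sum_{I=[a,b]}\left|\binom na-\binom nb\right|\le2\binom n{\lfloor n/2\rfloor},$$
so $\Phi(f)\sim2^n/(D+1)$. Apply (4) with all runs in $\mathcal W$. By Hölder's inequality and $\sum_Iv(I)=2^n$, its right side is at least $\big(\sum_I h(I)\big)^{D/(D-1)}2^{-n/(D-1)}$. Hence
$$C(f)-\log\Phi(f)\ge1-\frac{\log((D+1)/2)}{D-1}-o(1),$$
and the constant on the right approaches 1 as $D$ grows.

## VI. THE BENEFIT OF INTERACTION

By Theorem 1, $\Delta$ is exactly what interaction saves over the best single-round strategy. We now show that this saving can be positive.

**Theorem 4.** *For $n\ge4$ and $1\le a\le n-2$, the function $f=\Pi_{[a,a+1]}$ satisfies*
$$
C(f)\le\log\left[S(f)-\big(12-\sqrt{143}\big)\binom{n-3}{a-1}\right]<C_1(f).
$$

**Proof for $n=4$:** By complementation, it suffices to treat $f=\Pi_{[1,2]}$, for which $S(f)=12$. We give a strategy for two instances with $143$ leaves. Lemma 1 then yields $2^{C(f)}\le\sqrt{143}$.

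Let $\tau(s,r)$ be the number of leaves of the sequential tree for one instance, when $r$ bits are unknown and the others include exactly $s$ ones. The values we need are:

| | $s=0$ | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|---|
| $r=1$ | 2 | 1 | 2 | 1 |
| $r=2$ | 3 | 3 | 3 | |
| $r=3$ | 6 | 6 | | |

To *finish* means to run the sequential tree on each undetermined instance, so that the leaf counts multiply.

Write $x_i\in\{00,01,10,11\}$ for the row of node $i$, and let
$$W=\{00,01,11\},\qquad A=\{00,01,10\}.$$
The nodes answer the following questions in order, stopping at the first "yes":
$$x_1=10\,?\qquad x_2=11\,?\qquad x_3=11\,?\qquad x_4=10\,?$$
A "no" places $x_1$ or $x_4$ in $W$, and places $x_2$ or $x_3$ in $A$. There are five outcomes. Sums of rows below are sums of integer vectors.

**(i)** *Node 1 says yes.* Finishing takes $\tau(1,3)\tau(0,3)=36$ leaves.

**(ii)** *Node 2 says yes.* Node 1 announces $x_1\in W$. Each instance now has one or two known ones and two unknown bits. Finishing gives $3\cdot9=27$ leaves.

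**(iii)** *Node 3 says yes.* Nodes 1 and 2 announce their rows. The nine values of $x_1+x_2$ are
$$(0,0),(0,1),(1,0),\quad(0,1),(0,2),(1,1),\quad(1,1),(1,2),(2,1).$$
The bit of node 4 is needed exactly where the entry is 1. This gives $1+2+2+2+1+4+4+2+2=20$ leaves.

**(iv)** *Node 4 says yes.* Now $x_4=10$, $x_1\in W$ and $x_2,x_3\in A$. Node 1 says whether $x_1=00$.

- Suppose $x_1=00$. Node 3 says whether $x_3=01$. If so, both function values are 1, giving one leaf. Otherwise $x_3\in\{00,10\}$, and node 2 announces its row. Finishing takes $1,1,2$ leaves for $x_2=00,01,10$. The subtotal is 5.
- Suppose $x_1\in\{01,11\}$. Nodes 2 and 3 announce their first bits. If both bits are 1, the function values are $(0,1)$, giving one leaf. In each of the two cases where exactly one is 1, finishing takes $\tau(2,1)\tau(1,1)=2$ leaves. If both are 0, it takes $\tau(1,1)\tau(1,2)=3$. The subtotal is 8.

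This outcome has 13 leaves.

**(v)** *All say no.* Now $x_1,x_4\in W$ and $x_2,x_3\in A$. Node 3 announces its row. Node 2 then announces its row, except that when $x_3=10$ it only says whether $x_2=01$.

In seven cases both rows are now known. Order $W$ by $00<01<11$. Nodes 1 and 4 can compute $\max(x_1,x_4)$ with five leaves: they answer $x_1=11?$, $x_4=11?$, $x_1=01?$, $x_4=01?$ until the first yes. The minimum likewise takes five leaves. The seven cases are completed as follows.

| $x_2+x_3$ | Cases | Completion | Leaves per case |
|---|---|---|---|
| $(0,0)$ or $(0,2)$ | 2 | $\max(x_1,x_4)$ determines both values. | 5 |
| $(1,1)$ | 2 | $\min(x_1,x_4)$ determines both values. | 5 |
| $(1,0)$ | 1 | Node 1 announces $00$, $01$ or $11$. Node 4 sends, respectively, its second bit, nothing, or its first bit. | $2+1+2$ |
| $(0,1)$ | 2 | Node 1 announces $00$, $01$ or $11$. Node 4 sends, respectively, its first bit, its row, or its second bit. | $2+3+2$ |

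These cases have $10+10+5+14=39$ leaves.

In the remaining case, $x_3=10$ and $x_2\in\{00,10\}$. The nodes answer $x_1=11?$ and $x_4=11?$, stopping at the first yes.

- If node 1 says yes, the second function value is 1, and the first takes $\tau(2,2)=3$ leaves.
- If node 4 says yes, the second value is 1, and the first takes $\tau(2,1)=2$ leaves.
- If both say no, the first value is 1, and the second takes $\tau(0,2)=3$ leaves.

This outcome has $39+8=47$ leaves. The whole strategy has
$$36+27+20+13+47=143$$
leaves.

**Proof for $n>4$:** For a symmetric function $g$, let $\delta(g)=S(g)-2^{C(g)}$. This is nonnegative by Theorem 1. By (2) and (3), $\delta(f)\ge\delta(f_0)+\delta(f_1)$. Here $f_0$ and $f_1$ are the interval functions on $[a,a+1]$ and $[a-1,a]$ for $n-1$ nodes. Induction on $n$ gives
$$
\delta(f)\ge\big(12-\sqrt{143}\big)\left[\binom{n-4}{a-1}+\binom{n-4}{a-2}\right]=\big(12-\sqrt{143}\big)\binom{n-3}{a-1}.
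$$
When $a=1$ or $a=n-2$, one restriction falls outside the induction hypothesis. Its binomial coefficient is then zero, and we use only $\delta\ge0$ for it. $\Box$

### A. Discussion of Theorem 4

The saving persists in large networks. For $n=2a+1\to\infty$, we have $S(f)\sim\frac72\binom na$ and $\binom{n-3}{a-1}\sim\frac18\binom na$. Hence
$$\liminf\Delta\ge-\log\left(1-\frac{12-\sqrt{143}}{28}\right)>0.002 .$$
So the hypothesis $d\to\infty$ cannot be dropped from the last statement of Theorem 3.

## VII. CONCLUDING REMARKS

The best single-round strategy is within one bit of optimal for every symmetric Boolean function. It is within $o(1)$ bits for intervals of growing width, provided that the width is $o(n)$ or the distance of the center from $n/2$ tends to infinity. Fooling sets cannot prove this for centered intervals of width $o(n)$. For the intervals $[a,a+1]$ of Theorem 4, interaction gives a strict saving.

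We have not found the exact value of $C(\Pi_{[a,b]})$ for $0<a<b<n$. A nonvanishing gap, smaller than one bit, can remain between our bounds for intervals of bounded width and for nearly centered intervals of linear width. We also do not know whether interaction helps when $b-a\ge2$, or for $\Pi_{[1,2]}$ on three nodes.
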